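# Polynomial Readouts after a Pilot: Exact Risk at Every Degree and Every Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot of $k$ labels configures a readout for the remaining $n-k$ labels, and the target lies on a known compact $d$-manifold in $\mathbb R^N$. Han et al. (2026) found the minimax risk of affine readouts between the boundaries $k\asymp n^{1/q}$ and at the square-root boundary. We determine the leading risk for readouts of every fixed degree $p$, on every compact smooth manifold and at every polynomial budget, through a local Gaussian game. Each degree has an integer staircase. Under rank conditions, every boundary has a closed-form shrinkage law, and both affine theorems follow with their original hypotheses. On a closed plane curve with nonvanishing curvature, other than an ellipse, quadratic readouts attain intrinsic risk exactly when $k\gg n^{1/5}$; the known sufficient condition was $k\gg n^{1/3}$. On generic curves in $\mathbb R^N$, degree $p$ requires a pilot of size $n^{\Theta(p^{-N})}$.

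## 1 Introduction

A predictor that knows where it is on a manifold can discard the noise normal to it. If its coefficients are frozen after a small pilot, it knows this location only approximately. How much noise can it still discard, and how does the answer depend on the degree of the readout?

Han et al. (2026) introduced this problem. For affine readouts and $k^q\ll n\ll k^{q+1}$, they showed that the normalized minimax risk tends to the largest dimension of a $q$th osculating space. They also computed the transition at $n\asymp k^2$. For quadratic readouts, they gave one rule that attains the intrinsic constant $d$ when $n\ll k^3$. These results leave open the affine boundaries $q\ge3$ and, outside that range, the optimal risk at every degree above one.

Our approach treats a readout as a system of approximate equations for the manifold. Suppose a polynomial $g$ has unit normal gradient $\nu$ at the pilot location and nearly vanishes on the nearby part of the manifold. Then $z\mapsto z-g(z)\nu$ removes the noise along $\nu$. Because $g$ may also depend nonlinearly on the normal coordinates, its order of contact can be far larger than its degree. The difficulty is that optimal polynomials can have diverging coefficients, and the worst target can move with the budget. We handle both by taking limits of whole spaces of rescaled polynomials.

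The contributions are:

1. **Risk laws for every degree.** Theorems 3.1 and 3.2 give an exact variational formula and an integer staircase, with no rank or analyticity assumption.
2. **Shrinkage at every boundary.** Theorem 3.3 evaluates the transition at $n\asymp k^q$ for all $p$ and $q$ under two rank conditions. For affine readouts on curves, Corollary 3.4 allows the ranks to vary.
3. **Sharp budgets for intrinsic risk.** Theorems 4.1 and 4.2 give the best universal pilot exponent, necessary and sufficient quadratic budgets on plane curves, and the order of the exponent on generic curves.

## 2 Related work

**Pilot-configured estimation.** The model, the normal-graph localization and the affine laws are due to Han et al. (2026), which is the closest work. Their lower bounds use the posterior covariance, which determines the best affine rule but not the best rule of higher degree. One-step estimation goes back to Le Cam (1956), and Su & Wang (2025) analyze a subsampled version at the square-root boundary. Our reduction follows the classical strategy of local limit experiments (van der Vaart, 1998), with the estimator class also passing to a limit.

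**Polynomial denoising.** Alghamdi & Calmon (2021) study the best polynomial estimator under a fixed prior, and Semerjian (2024) studies polynomial matrix denoisers in high dimension. González-Sanz et al. (2025) estimate vanishing polynomials from noisy data. Here the manifold is known, the criterion is minimax, and the localization and noise scales shrink together.

**Polynomials on submanifolds.** Spaces of lowest-order terms come from de Boor & Ron (1990). Their invariance under differentiation at generic points was studied by Bos & Calvi (2008) and Izumi (2011); Lemma B.1 is a weighted form of that idea. We also use the Hermite isometry (Bargmann, 1961) and the classical osculating conic (Cayley, 1859).

## 3 Geometric laws for polynomial readouts

Fix a known compact connected smooth embedded manifold $M\subset\mathbb R^N$ without boundary, of dimension $d\ge1$. For an unknown $v\in M$, we observe
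$$Z_0=v+h\varepsilon_0,\qquad Z_1=v+\sigma\varepsilon,\qquad h=k^{-1/2},\quad \sigma=(n-k)^{-1/2},$$
with independent standard Gaussian noises. Let $\mathcal P$ be the space of polynomials of degree at most $p\ge1$ on $\mathbb R^N$, and let $m=\dim\mathcal P$. A *degree-$p$ readout* outputs $F(Z_1)$, where $F\in\mathcal P^N$ is any Borel function of $Z_0$ and an independent seed. Write $R_p$ for the minimax squared Euclidean risk over this class. Throughout, budget sequences satisfy
$$k\to\infty,\qquad k/n\to0,\qquad n\le k^\kappa\ \text{ for some fixed }\kappa. \tag{1}$$

**From readouts to a local game.** A frame $\xi=(x,E)$ consists of a point $x\in M$ and a matrix $E$ whose columns are an orthonormal basis of $T_xM$. Let $\phi_\xi(s)=x+Es+O(|s|^2)$ be the graph chart, so that $E^T(\phi_\xi(s)-x)=s$. Rescale $g\in\mathcal P$ by
$$g^\xi(u,e)=g(\phi_\xi(hu)+\sigma e),\qquad u\in\mathbb R^d,\ e\in\mathbb R^N .$$
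Choose a subsequence of budgets and one frame for each budget. An $m$-dimensional function space $L$ is a *limit space* if each of its elements is a locally uniform limit of functions $g^\xi$ along this choice, with $g$ allowed to vary. Limit spaces exist and consist of polynomials (Appendix A.1). Define
$$\Gamma(L)=\inf_{y\mapsto G_y\in L^N}\ \sup_{u\in\mathbb R^d}\ \mathbb E\,|\varepsilon-G_{u+\zeta}(u,\varepsilon)|^2, \tag{2}$$
where the infimum is over Borel maps and $\zeta\sim N(0,I_d)$ is independent of $\varepsilon$. In this game, the statistician sees a noisy location and selects an estimate of the main noise from $L^N$.

**Theorem 3.1 (Exact risk for every degree).** *For every $M$, every $p$ and every sequence (1),*
$$\limsup nR_p=\sup\{\Gamma(L):L\text{ is a limit space}\}.$$

The theorem applies to every subsequence, so it determines all accumulation points of $nR_p$. It covers critical budgets and points where ranks change.

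### 3.1 An integer staircase for every degree

For $\gamma>1$, call $j$ directions *removable at order $\gamma$* if there is a constant $C$ with the following property. For all small $\rho$ and all $x\in M$, some $g\in\mathcal P^j$ satisfies
$$Dg(x)Dg(x)^T=I_j,\qquad |g(y+e)|\le C\rho^\gamma\quad\text{for }y\in M,\ |y-x|\le\rho,\ |e|\le\rho^\gamma. \tag{3}$$
Let $\Delta_p(\gamma)$ be $N$ minus the largest such $j$.

The corresponding pointwise quantities need only linear algebra on Taylor coefficients:
$$I_q(x)=\{g\in\mathcal P:\ g(\phi_\xi(s))=O(|s|^q)\},$$
$$V_{p,q}(x)=\{\nabla g(x):g\in I_{q+1}(x)\}^\perp,\qquad D_{p,q}=\max_{x\in M}\dim V_{p,q}(x).$$
For $p=1$, the space $V_{1,q}(x)$ is the $q$th osculating space.

**Theorem 3.2 (Polynomial staircase).**

*(a) The function $\Delta_p$ is nondecreasing with values in $\{d,\dots,N\}$. For $k=\lfloor n^{1/\gamma}\rfloor$,*
$$\Delta_p(\gamma)\le\limsup nR_p\le\Delta_p(\gamma+).$$
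*Hence $\limsup nR_p=\Delta_p(\gamma)$ outside the at most $N-d$ jumps of $\Delta_p$. If $M$ is real analytic, then $nR_p$ converges outside these jumps.*

*(b) Let $q\ge1$ be an integer. If $k^q/n\to0$, then $\liminf nR_p\ge D_{p,q}$. If $n/k^{q+1}\to0$, and either $p=1$ or $\dim I_{q+1}(x)$ is constant on $M$, then $\limsup nR_p\le D_{p,q}$.*

The case $p=1$ of (b) gives Theorem 3.1 of Han et al. (2026).

### 3.2 Shrinkage at every boundary

Fix $q\ge2$. For $g\in I_q(x)$, let $g_{[q]}$ be the degree-$q$ Taylor term of $g\circ\phi_\xi$. Give polynomials the Fischer norm $\|\sum c_\alpha u^\alpha\|_{\rm F}^2=\sum\alpha!\,c_\alpha^2$, which is rotation invariant. Define a positive semidefinite operator $K_x$ on $V_{p,q-1}(x)^\perp$ by
$$a^TK_xa=\min\{\|g_{[q]}\|_{\rm F}^2:\ g\in I_q(x),\ \nabla g(x)=a\},$$
and put
$$\Phi_\tau(x)=\dim V_{p,q-1}(x)+\operatorname{tr}\{\tau K_x(I+\tau K_x)^{-1}\}.$$

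**Theorem 3.3 (Critical risk).** *Let $n/k^q\to\tau\in(0,\infty)$. Suppose that $I_q(x)$ and $\{g\in I_{q+1}(x):\nabla g(x)=0\}$ each have constant dimension on $M$. Then*
$$nR_p\longrightarrow\max_{x\in M}\Phi_\tau(x).$$
*The rank of $K_x$ may vary.*

For $p=1$ the second space is zero, and for $q=2$ the first always has constant dimension. The case $p=1,q=2$ is therefore Theorem 3.2 of Han et al. (2026), with no added hypothesis. At higher boundaries, their mean-curvature correction is replaced by a Hermite correction, which removes every lower-order Gaussian component of $g_{[q]}$.

**Corollary 3.4 (Affine boundaries on curves).** *Let $M$ be a curve with arc-length parametrization $\psi$. Suppose that $\psi',\dots,\psi^{(q-1)}$ are independent somewhere. Let $c$ be the supremum, over the points where they are independent, of the distance from $\psi^{(q)}$ to their span. If $n/k^q\to\tau\in(0,\infty)$, then*
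$$nR_1\longrightarrow q-1+\frac{\tau c^2}{q!+\tau c^2}.$$

For the curve $(\cos t,\sin t,\cos2t,\sin2t)$ and $q=3$, we have $c^2=36/625$. Its cube-root transition is thus $2+6\tau/(625+6\tau)$.

## 4 Budgets for intrinsic risk

We now ask when $nR_p$ reaches its smallest possible limit, $d$. Write a plane curve over its tangent line as $w=a_2s^2+a_3s^3+\cdots$. An *ordinary inflection* is a point with $a_2=0\ne a_3$. Where $a_2\neq0$, let
$$\mu=a_5-3a_3a_4/a_2+2a_3^3/a_2^2 .$$
The equation $\mu=0$ is Monge's differential equation for conics.

**Theorem 4.1 (Sharp recovery budgets).**

*(a) On every $M$, the condition $n/k^{p+1}\to0$ implies $nR_p\to d$. It is also necessary on a plane curve that coincides with $w=s^{p+1}$ near the origin.*

*(b) On a plane curve with an ordinary inflection, $nR_2\to1$ if and only if $n/k^3\to0$.*

*(c) On a plane curve with nonvanishing curvature, other than an ellipse, $nR_2\to1$ if and only if $n/k^5\to0$. If $n/k^5\to\tau\in(0,\infty)$ and $\mu_*=\max_M|\mu|$, then*
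$$nR_2\longrightarrow1+\frac{120\,\tau\mu_*^2}{1+120\,\tau\mu_*^2}.$$

*(d) Suppose the gradients of the polynomials in $\mathcal P$ that vanish on $M$ span every normal space. Then $nR_p\to d$ along every sequence (1).*

In (c), the osculating conic takes the place of the Taylor parabola. Part (d) applies with $p=2$ to the circle, the product torus and the harmonic curve of Han et al. (2026). On these examples, $k=\lfloor n^\beta\rfloor$ suffices for every $\beta\in(0,1)$.

When $N\ge2d$ and $p$ is large, typical manifolds allow much smaller pilots than (a) guarantees.

**Theorem 4.2 (Generic manifolds).** *There are constants $c,C>0$, depending only on $N$ and $d$, with the following property. For each $p$, a $C^\infty$-open dense set of embeddings of $M$ in $\mathbb R^N$ satisfies*
$$nR_p\to d\quad\text{if }\ n\le k^{\,c\,p^{\lfloor N/d\rfloor}},\qquad\qquad nR_p\to N\quad\text{if }\ n\ge k^{\,C\,p^{N/d}}.$$

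If $d$ divides $N$, and in particular for curves, the whole staircase therefore lies at pilot sizes $n^{\Theta(p^{-N/d})}$.

## 5 Discussion and conclusion

The risk of a polynomial readout is governed by how closely nonsingular polynomial equations fit the manifold at the pilot scale. Osculating spaces and curvature describe the degree-one case.

From degree two onward, isolated points can determine the staircase. On a plane curve with finitely many inflections, at least one of them ordinary, take $p=2$ and $n/k^3\to\tau$. Then $\Phi_\tau=1$ away from the inflections, yet $\liminf nR_2>1$ by Theorem 4.1(b). A general law must therefore account for singular points, as Theorem 3.1 does.

Two questions remain. Outside the cases of Theorem 3.3 and Corollary 3.4, we give the critical constant only as the value of a game. When $d$ does not divide $N$, the exponents in Theorem 4.2 do not match. All results are asymptotic with $M$, $N$ and $p$ fixed.

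## Appendix guide

Appendix A proves the variational law. Appendix B derives the staircase and the critical constants, and Appendix C proves the recovery budgets. A subscript $k$ indexes the budget sequence. We use $n\sigma^2\to1$ throughout. The space of frames is compact, so the frames defining a limit space may be assumed to converge.

## A The variational law

### A.1 Compactness of rescaled polynomials

By compactness of $M$, the graph charts are defined on a common ball $|s|\le s_0$ and have uniformly bounded derivatives of each order. Their images contain all points of $M$ within a fixed distance $s_1$ of the center.

Fix an integer $S\ge p\kappa$, larger than any $q$ under discussion. Let $\mathcal Q$ be the polynomials of degree at most $S$ in $u$ and at most $p$ in $e$. Give $\mathcal P$ and $\mathcal Q$ Euclidean coefficient norms. Let $T_\xi g\in\mathcal Q$ be the order-$S$ Taylor polynomial of $g^\xi$ in $u$ at zero.

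**Lemma A.1 (Uniform Taylor approximation).** *If $h^\kappa\le\sigma\le1$ and $h$ is small, then uniformly in $\xi$ and $g$,*
$$\|g\|\le C\sigma^{-p}\|T_\xi g\|,\qquad \|T_\xi g\|\le C\sup_{|u|\le1/2,\,|e|\le1}|g^\xi|, \tag{4}$$
$$|g^\xi-T_\xi g|(u,e)\le Ch\|T_\xi g\|\,|u|^{S+1}(1+|e|)^p\qquad(|hu|\le s_0). \tag{5}$$
*The first derivatives of $g^\xi-T_\xi g$ are $O(h\|T_\xi g\|)$ on compact sets.*

*Proof.* The identity $T_\xi g(0,e)=g(x+\sigma e)$ gives the first bound. Taylor's theorem bounds the remainder by $C\|g\||hu|^{S+1}(1+|e|)^p$. Since $\sigma^{-p}h^{S+1}\le h$, this gives (5), and the same argument applies to first derivatives. Finally, equivalence of norms on $\mathcal Q$ gives $\|T_\xi g\|\le C\sup|g^\xi|+Ch\|T_\xi g\|$, and the last term can be absorbed. ∎

Thus $T_\xi$ is injective, and $g_k^{\xi_k}\to G$ locally uniformly if and only if $T_{\xi_k}g_k\to G$ in $\mathcal Q$. The limit spaces are therefore the subsequential limits of $T_{\xi_k}\mathcal P$ in the compact Grassmannian of $m$-planes in $\mathcal Q$. They form a nonempty compact set $\mathcal L$, and
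$$\sup_\xi\operatorname{dist}(T_\xi\mathcal P,\mathcal L)\to0. \tag{6}$$

Write $\ell(G,u)=\mathbb E|\varepsilon-G(u,\varepsilon)|^2$. Every readout can be written as $Z_1-\sigma g(Z_1)$ with $g\in\mathcal P^N$. Given the pilot and seed, its risk at $v=\phi_\xi(hu)$ is $\sigma^2\ell(g^\xi,u)$.

### A.2 Uniform upper bound

Fix a finite subset $U_0$ of the unit ball on which no nonzero polynomial of degree at most $2S$ vanishes identically. Let $\varphi_t$ be the $N(0,tI_d)$ density, and put $\varphi=\varphi_1$.

**Stability in the pilot variance.** Consider a rule in (2) with risk at most $N+1$ everywhere. Each $\ell(G_y,\cdot)$ is a nonnegative polynomial of degree at most $2S$. Hence, for every $y_0$,
$$\ell(G_y,u)\le C(1+|u-y_0|)^{2S}\sum_{u'\in y_0+U_0}\ell(G_y,u').$$
On $|y-y_0|\le1$, each $\varphi(y-u')$ is bounded below. The risk bounds at the points $u'$ therefore give
$$\int_{|y-y_0|\le1}\ell(G_y,u)\,dy\le C(1+|u-y_0|)^{2S}.$$
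For $1\le t\le2$, we have $|\varphi_t(z)-\varphi(z)|\le C(t-1)e^{-|z|^2/8}$. Summing over a lattice covering by unit balls shows that raising the variance of $\zeta$ to $t$ changes the risk by at most $C(t-1)$. The constant is independent of $u$, $L$ and the rule.

**Localization.** Fix $\eta\in(0,1/2)$. We use the standard Gaussian splitting device. With an independent standard Gaussian seed $\omega$, set
$$Z'=Z_0+h\sqrt{(1-\eta)/\eta}\;\omega,\qquad Z''=Z_0-h\sqrt{\eta/(1-\eta)}\;\omega .$$
These vectors are independent, with mean $v$ and coordinate variances $h^2/\eta$ and $h^2/(1-\eta)$. Choose measurably a frame $\xi=(x,E)$ at a point of $M$ nearest to $Z'$. Put
$$u=E^T(v-x)/h,\qquad Y=E^T(Z''-x)/h .$$
Given $Z'$, we have $Y\sim N(u,(1-\eta)^{-1}I_d)$. Also $|u|\le|v-x|/h\le2|Z'-v|/h$, and the law of the last quantity depends only on $\eta$ and $N$. Thus all moments of $u$ are uniformly bounded, and $\Pr(|v-x|>s_1)\le Ce^{-c\eta k}$. Choose $A$ such that $\Pr(|u|>A)\le\eta$ uniformly.

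**The readout.** For each $L\in\mathcal L$, choose a rule whose worst risk in (2) is at most $\Gamma(L)+\eta\le N+1$. Replace $G_y$ by zero whenever $\|G_y\|>b_L$. Take $b_L$ so large that, given $Z'$, this happens with probability at most $\eta$ whenever $|u|\le A$. By stability, the truncated rule satisfies
$$\mathbb E[\ell(G_Y,u)\mid Z']\le\Gamma(L)+C\eta+N\mathbf 1\{|u|>A\}.$$
Projecting the components of $G_y$ orthogonally onto an $m$-plane within distance $\delta_L$ of $L$ changes $\ell$ by at most $C\delta_L(1+b_L)^2(1+|u|)^{2S}$. Choose $\delta_L$ so that this has expectation at most $\eta$.

Finitely many of these open neighborhoods cover $\mathcal L$. By (6), they eventually contain every $T_\xi\mathcal P$. Select the first neighborhood containing $T_\xi\mathcal P$, project its $G_Y$ to an element $T_\xi g$, and output $Z_1-\sigma g(Z_1)$.

The norm of $T_\xi g$ is bounded by the largest of finitely many $b_L$. On $|v-x|\le s_1$, we have $v=\phi_\xi(hu)$, and (5) gives
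$$|\ell(g^\xi,u)-\ell(T_\xi g,u)|\le C_\eta h(1+|u|)^{2S+2}.$$
On the complement, (4) bounds the conditional normalized risk by $C_\eta\sigma^{-2p}\le C_\eta k^{p\kappa}$. That event therefore contributes $o(1)$. We obtain $\limsup nR_p\le\sup_L\Gamma(L)+C\eta$, with $C$ independent of $\eta$. Now let $\eta\downarrow0$.

### A.3 Minimax lower bound

For a finitely supported prior $\pi$ charging every point of $U_0$, set
$$B(\pi)=\int\min_{G\in L^N}\sum_u\pi(u)\varphi(y-u)\ell(G,u)\,dy. \tag{7}$$
By the choice of $U_0$, the quadratic being minimized is strictly convex. Its minimizer is continuous in $y$, so $B(\pi)$ is the Bayes risk in the game.

**Lemma A.2 (Finite priors suffice).** $\Gamma(L)=\sup_\pi B(\pi)$.

*Proof.* Let $b=\sup_\pi B(\pi)$, so $b\le\Gamma(L)$. Fix $\delta>0$ and a finite set $U\supset U_0$. The vectors in $\mathbb R^U$ that dominate the risk vector of some rule form a nonempty, convex, upward-closed set. If this set missed $(b+\delta)\mathbf 1$, separation would give a prior on $U$ with Bayes risk at least $b+\delta$. Mixing in a small uniform weight would then contradict the definition of $b$.

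So the set $\mathcal C_U$ of rules with risk at most $b+\delta$ on $U$ is nonempty. Consider the Hilbert space of rules with squared norm
$$\sum_{u\in U_0}\int\varphi(y-u)\,\mathbb E|G_y(u,\varepsilon)|^2dy .$$
In this space $\mathcal C_U$ is bounded and convex, and it is closed by Fatou's lemma. It is therefore weakly compact. The sets $\mathcal C_U$ have the finite intersection property, so one rule belongs to all of them. Hence $\Gamma(L)\le b+\delta$. ∎

Let $T_{\xi_k}\mathcal P\to L$ along a subsequence, with $\xi_k=(x_k,E_k)\to(x,E)$. Choose bases of $\mathcal P$ whose images converge to a basis of $L$. Put prior mass $\pi(u)$ at $\phi_{\xi_k}(hu)$. Under that target, $(Z_0-x_k)/h\sim N(Eu+o(1),I_N)$.

Fix a value $z$ of this statistic. The loss divided by $\sigma^2$, weighted by the prior and the density at $z$, is a quadratic function of the readout's coordinates in the chosen basis. By (5), its coefficients converge to those of the quadratic in (7) at $y=E^Tz$, multiplied by the standard Gaussian density of the normal part of $z$. The limit is strictly convex, so the minima converge. A seed cannot lower these minima.

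Fatou's lemma now gives $\liminf nR_p\ge B(\pi)$ along the subsequence. By Lemma A.2, $\liminf nR_p\ge\Gamma(L)$ along it. Together with Appendix A.2, this proves Theorem 3.1. ∎

### A.4 Dimension bounds for the game

Define
$$W^-(L)=\{a:\ (u,e)\mapsto a\cdot e\text{ lies in }L\},\qquad W^+(L)=\{\nabla_eG(0,0):G\in L\}.$$

**Lemma A.3.** *Every limit space is invariant under translation in $e$, and*
$$N-\dim W^+(L)\le\Gamma(L)\le N-\dim W^-(L).$$
*If its frames converge to $(x,E)$, then $\Gamma(L)\ge d$, with equality only if $W^-(L)\supset(T_xM)^\perp$.*

*Proof.* Invariance holds because $g(\cdot+\sigma e_0)\in\mathcal P$ for every $e_0$. For the upper bound, let $G_y(u,e)$ be the projection of $e$ onto $W^-$. By invariance, $\nabla_eG(0,e)\in W^+$ for all $e$ and all $G\in L$. So $G(0,\varepsilon)$ depends only on the projection of $\varepsilon$ onto $W^+$. Evaluating the risk at $u=0$ gives the lower bound.

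The chain rule gives $\partial_i\phi_\xi(hu)\cdot\nabla_eg^\xi=(\sigma/h)\,\partial_{u_i}g^\xi$, and $\sigma/h\to0$. By Lemma A.1, elements of $L$ therefore do not depend on the tangential part of $e$. With $P^\perp$ the normal projector at $x$,
$$\ell(G,u)=d+\mathbb E|P^\perp\varepsilon-G(u,\varepsilon)|^2 .$$
If $P^\perp e\notin L^N$, the second term contributes positively to the minimum in (7) for every $y$. Then $\Gamma(L)\ge B(\pi)>d$. ∎

## B The staircase and the critical constants

### B.1 Proof of Theorem 3.2(a)

For a fixed thickness $\rho^\gamma$, lowering $\gamma$ lowers $\rho$ and weakens (3). Hence $\Delta_p$ is nondecreasing. Take $k=\lfloor n^{1/\gamma}\rfloor$, so that $\sigma\sim h^\gamma$.

**Upper bound.** Let $j$ directions be removable at order $\gamma'>\gamma$. Put $\Sigma=\sigma\log k$ and $\rho=\Sigma^{1/\gamma'}$, so that $h\log k/\rho\to0$. At any frame, take $g$ from (3). The function
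$$F(s,e)=g(\phi_\xi(\rho s)+\Sigma e)/\Sigma$$
is bounded on $|s|\le1/2$, $|e|\le1$. Apply Lemma A.1 with $(\rho,\Sigma,\gamma')$ in place of $(h,\sigma,\kappa)$ and a Taylor order at least $p\gamma'$. It gives, uniformly near zero,
$$F(s,e)=F(0,0)+Dg(x)e+O(|s|+|e|^2).$$
Consequently, on compact sets,
$$\frac{g^\xi(u,e)-g(x)}{\sigma}=\frac\Sigma\sigma\Big\{F\Big(\frac{hu}\rho,\frac{\sigma e}\Sigma\Big)-F(0,0)\Big\}=Dg(x)e+o(1).$$
Every limit space thus has $\dim W^-\ge j$, and $\limsup nR_p\le\Delta_p(\gamma')$. Since $\Gamma\ge d$ and $\gamma\in(1,\gamma')$ is arbitrary, this also proves $\Delta_p\ge d$.

**Lower bound.** Put $j=N-\Delta_p(\gamma)+1$, and suppose $\limsup nR_p<\Delta_p(\gamma)$. By Lemma A.3, every limit space has $\dim W^+\ge j$. The $j$th singular value of $G\mapsto\nabla_eG(0,0)$, restricted to an $m$-plane, is continuous in the plane. By compactness and (6), it is eventually bounded below on all $T_\xi\mathcal P$.

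Since $\nabla_eT_\xi g(0,0)=\sigma\nabla g(x)$, every frame admits $g\in\mathcal P^j$ with $Dg(x)Dg(x)^T=I_j$ and $\|T_\xi g\|\le C\sigma$. By (5),
$$|g(y+e)|\le C'\sigma\qquad(y\in M,\ |y-x|\le h,\ |e|\le2\sigma). \tag{8}$$
Given a small $\rho$, choose $n$ with $h\ge\rho$ and $h\sim\rho$. Then (8) implies (3) for $j$ directions, contradicting the definition of $\Delta_p(\gamma)$.

**Analytic manifolds.** Let $\gamma$ be a continuity point, and choose a rational $\gamma'\in(1,\gamma)$ with $\Delta_p(\gamma')=\Delta_p(\gamma)$. If $\liminf nR_p<\Delta_p(\gamma)$, the preceding argument gives (8) along a subsequence. So (3) holds at order $\gamma'$, for all $x$ and one constant $C'$, at radii $\rho=\sigma^{1/\gamma'}\le h$ tending to zero.

The set of radii with this property is definable in the real field with restricted analytic functions. Every such subset of $\mathbb R$ is a finite union of points and intervals (van den Dries, 1986). It therefore contains all small radii, which is again a contradiction. ∎

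### B.2 Proof of Theorem 3.2(b)

Fix a frame at a point $x$ with $\dim V_{p,q}(x)=D_{p,q}$. For $a\in V_{p,q}(x)$, the functional $g\mapsto a\cdot\nabla g(x)$ vanishes on $I_{q+1}(x)$. It is therefore a linear combination of the derivatives of $g\circ\phi_\xi$ at zero through order $q$. After rescaling, for fixed constants $c_\alpha$,
$$a\cdot\nabla_eT_\xi g(0,0)=\sum_{|\alpha|\le q}c_\alpha\,\sigma h^{-|\alpha|}\,\partial_u^\alpha T_\xi g(0,0). \tag{9}$$
If $k^q/n\to0$, then $\sigma h^{-q}\to0$. Every limit space at this fixed frame then has $W^+\perp V_{p,q}(x)$. Each subsequence has such a limit space, so Lemma A.3 gives the lower bound.

For the upper bound, take any limit space, with centers $x_k\to x$. Along a subsequence, $I_{q+1}(x_k)$ converges to a subspace $I$. If $\dim I_{q+1}$ is constant, then $I=I_{q+1}(x)$. If $p=1$, then $I$ has dimension at least $N-D_{1,q}$ and consists of affine functions vanishing at $x$. In both cases, its gradients at $x$ span at least $N-D_{p,q}$ dimensions.

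For $g_k\in I_{q+1}(x_k)$ with $g_k\to g\in I$,
$$g_k^{\xi_k}(u,e)/\sigma=\nabla g(x)\cdot e+O(h^{q+1}/\sigma)+o(1).$$
Since $h^{q+1}/\sigma\to0$, all these gradients lie in $W^-$. Lemma A.3 completes the proof. ∎

### B.3 Weighted leading terms

Let $n/k^q\to\tau$, so that $\sigma/h^q\to\tau^{-1/2}$. Give the variables $s$ weight one and the variables $e$ weight $q$. Let $F_j(x)$ consist of the $g\in\mathcal P$ for which $g(\phi_\xi(s)+e)$ has no Taylor term of weight below $j$. For such $g$, let $\operatorname{in}_jg$ be the part of weight $j$.

The space $F_j(x)$ does not depend on the chart centered at $x$. Locally, it is the kernel of a matrix depending smoothly on $x$. We have $F_q=I_q$. Setting $s=0$ shows that $F_{pq+1}=0$.

**Lemma B.1 (Moving the center).** *Let $L$ be a limit space whose frames converge to $\xi=(x,E)$. If $\dim F_j$ is constant near $x$, then $L$ contains $(\operatorname{in}_jg)(u-y,e/\sqrt\tau)$ for all $g\in F_j(x)$ and $y\in\mathbb R^d$.*

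*Proof.* By constant rank, there are $g_k\in F_j(\phi_{\xi_k}(hy))$ with $g_k\to g$. Expand $g_k(\phi_{\xi_k}(s)+e)$ about $(hy,0)$. The terms of weight below $j$ vanish, and the coefficients of weight $j$ converge to those of $\operatorname{in}_jg$. After rescaling, the remainder is $O(h^{j+1})$ on compact sets. Hence $h^{-j}g_k^{\xi_k}$ converges to the stated function. ∎

The rescaled terms of weight $q$ form the space
$$\Lambda_\xi=\{\nabla g(x)\cdot e+\sqrt\tau\,g_{[q]}(u):\ g\in I_q(x)\}.$$
For $b\in\mathbb R^N$, the squared Fischer distance from $b\cdot e$ to $\Lambda_\xi$ is
$$\min_{a\perp V_{p,q-1}(x)}\{|b-a|^2+\tau a^TK_xa\}.$$
Sum this over an orthonormal basis made of a basis of $V_{p,q-1}(x)$ and eigenvectors of $K_x$. The sum is independent of the orthonormal basis, so the coordinate functions $e_i$ satisfy
$$\sum_{i=1}^N\operatorname{dist}_{\rm F}(e_i,\Lambda_\xi)^2=\Phi_\tau(x). \tag{10}$$

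Let $\mathcal H=\exp(-\nabla^2/2)$, with the Laplacian taken in $(u,e)$. This operator sends monomials to Hermite polynomials. It is thus an isometry from the Fischer norm to the $L^2$ norm of the standard Gaussian law, and it fixes each $e_i$.

### B.4 Proof of Theorem 3.3

**Upper bound.** Let $L$ be a limit space whose frames converge to $\xi=(x,E)$, and suppose $\dim I_q$ is constant near $x$. Let $G^*$ be the vector of Fischer projections of the $e_i$ onto $\Lambda_\xi$. By Lemma B.1, $L^N$ contains all $u$-translates of $G^*$. Being finite dimensional, it also contains their $u$-derivatives. Since $G^*$ is affine in $e$, the rule
$$G_y(u,e)=(\mathcal HG^*)(u-y,e)$$
takes values in $L^N$. By (10), its risk at every $u$ is
$$\mathbb E\,|\mathcal H(e-G^*)(-\zeta,\varepsilon)|^2=\|e-G^*\|_{\rm F}^2=\Phi_\tau(x).$$
Hence $\Gamma(L)\le\Phi_\tau(x)$.

**Lower bound.** The finitely many functions $\dim F_j$ are bounded, integer valued and upper semicontinuous. They are therefore all locally constant on a dense open set. Fix a frame at a point $x$ of this set.

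Choose a basis of $\mathcal P$ adapted to the filtration $F_j(x)$. Rescale each basis element and divide by $h^j$, where $j$ is its lowest weight. The resulting functions converge to $m$ independent leading terms. So the full sequence has the limit space
$$L=\bigoplus_j\{(\operatorname{in}_jg)(u,e/\sqrt\tau):g\in F_j(x)\}.$$
By Lemmas B.1 and A.3, $L$ is invariant under all translations.

Under the prior $N(0,tI_d)$, the posterior of $u$ in (2) is $N(\lambda y,\lambda I_d)$, where $\lambda=t/(1+t)$. Translation invariance gives
$$\Gamma(L)\ge\min_{G\in L^N}\mathbb E|\varepsilon-G(\sqrt\lambda\,\zeta,\varepsilon)|^2 .$$
The Gram matrix of this least-squares problem is continuous and positive definite at $\lambda=1$. Letting $t\to\infty$ therefore gives the same inequality with $\lambda=1$.

A translation-invariant finite-dimensional polynomial space is closed under differentiation, so $\mathcal HL=L$. The last minimum thus equals $\sum_i\operatorname{dist}_{\rm F}(e_i,L)^2$. Different weights are Fischer orthogonal, and $e_i$ has weight $q$, so we may replace $L$ by $\Lambda_\xi$. By (10), $\liminf nR_p\ge\Phi_\tau(x)$ on a dense open set of points $x$. This step uses no rank hypothesis.

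**Continuity.** The map $g\mapsto(\nabla g(x),g_{[q]})$ on $I_q(x)$ has kernel $\{g\in I_{q+1}(x):\nabla g(x)=0\}$. Under the two hypotheses, its image varies continuously with the frame. By (10), $\Phi_\tau$ is continuous, so the upper and lower bounds agree. ∎

### B.5 Proof of Corollary 3.4

Let $M'$ be the open set where the first $q-1$ derivatives are independent. There $\dim I_q$ is constant and $g_{[q]}=\pm(\nabla g\cdot\psi^{(q)})u^q/q!$. So $K_x$ has rank at most one, with trace $\operatorname{dist}(\psi^{(q)},V_{1,q-1})^2/q!$. The claimed limit is therefore $\sup_{M'}\Phi_\tau$, and $\Phi_\tau$ is continuous on $M'$. Appendix B.4 gives the lower bound, and also the upper bound for limit spaces centered in $M'$.

It remains to prove $\Gamma(L)\le q-1$ when the centers $\psi(t_k)$ converge to $\psi(0)\notin M'$, with $t_k\to0$. Suppose first that $t_k=0$ infinitely often. Since $\dim V_{1,q}(\psi(0))\le q-1$, the gradients of $I_{q+1}(\psi(0))$ give $\dim W^-\ge N-q+1$, as in Appendix B.2.

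Otherwise, pass to a limit of the spaces $I_q(\psi(t_k))$, which have dimension at least $N-q+1$. Let $g_k\to g$ in these spaces, and put $b=(g\circ\psi)^{(q)}(0)$. Taylor's theorem gives
$$(g_k\circ\psi)^{(i)}(0)=(b+o(1))\frac{(-t_k)^{q-i}}{(q-i)!},\qquad1\le i<q .$$
Because $\psi(0)\notin M'$, there is a relation $\psi^{(j)}(0)=\sum_{1\le i<j}c_i\psi^{(i)}(0)$ with $j<q$. The same relation holds for $g_k\circ\psi$, since $g_k$ is affine. Dividing it by $t_k^{q-j}$ forces $b=0$. Hence $g_k^{\xi_k}/\sigma\to\nabla g\cdot e$, and again $\dim W^-\ge N-q+1$. Lemma A.3 finishes both cases. ∎

## C Recovery budgets

We use orthonormal tangent and normal coordinates $(s,w)$, in which $M$ is locally a graph $w=w(s)$.

### C.1 Proof of Theorem 4.1

**Lemma C.1 (Necessity, including the boundary).** *If $D_{p,q}>d$ and $nR_p\to d$, then $n/k^q\to0$.*

*Proof.* Otherwise $\sigma\le Ch^q$ along a subsequence. Take a limit space along it, at a fixed frame where $V_{p,q}(x)$ contains a unit normal vector $a$. Then $\Gamma(L)=d$, so Lemma A.3 supplies $g_k$ with $T_\xi g_k\to a\cdot e$. The left side of (9) tends to one. The right side tends to zero, because the factors $\sigma h^{-|\alpha|}$ are bounded and each $\partial_u^\alpha T_\xi g_k(0,0)$ tends to zero. ∎

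**Part (a).** Polynomials in $s$ realize every $p$-jet on $M$, so $\dim I_{p+1}$ is constant. Each $w_j$, minus its degree-$p$ Taylor polynomial in $s$, belongs to $I_{p+1}$. Hence $D_{p,p}=d$, and Theorem 3.2(b) and Lemma A.3 give sufficiency.

On $w=s^{p+1}$, the coefficients of $s$ and $s^{p+1}$ in $g(s,s^{p+1})$ are $\partial_sg(0)$ and $\partial_wg(0)$. Thus $D_{p,p+1}=2$, and Lemma C.1 gives necessity.

**Part (b).** At the inflection, the coefficient of $s^3$ in the restriction of a quadratic $g$ is $a_3\partial_wg(0)$. So $D_{2,3}=2$. Apply Lemma C.1 and part (a).

**Part (c).** Since $a_2\ne0$, the restrictions of $1,s,s^2,sw,w^2$ vanish to orders $0,1,2,3,4$. Hence $I_5(x)$ is a line at every point. Direct expansion shows that it is spanned by
$$g=w-a_2s^2-\frac{a_3}{a_2}\,sw-\frac{a_2a_4-a_3^2}{a_2^3}\,w^2,\qquad g(s,w(s))=\mu s^5+O(s^6).$$
This polynomial has unit normal gradient. Thus $D_{2,4}=1$, and Theorem 3.2(b) gives sufficiency. Both hypotheses of Theorem 3.3 hold with $q=5$, and $K_x=5!\,\mu^2$. This gives the critical formula.

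Suppose $\mu\equiv0$, and let $g_t$ be the generator above at $\psi(t)$. Then $g_t(\psi(s))$ is $(s-t)^6$ times a smooth function. Differentiating in $t$ shows that $\partial_tg_t\in I_5(\psi(t))=\mathbb Rg_t$. The line $\mathbb Rg_t$ is therefore constant. So the closed curve lies in one conic and is an ellipse. In every other case $D_{2,5}=2$, and Lemma C.1 gives necessity.

**Part (d).** If $g$ vanishes on $M$ and the centers converge to $x$, then $g^{\xi_k}/\sigma\to\nabla g(x)\cdot e$. Every limit space therefore has $\dim W^-\ge N-d$. ∎

### C.2 Proof of Theorem 4.2

For a given $q$, let $J$ be the space of polynomials in $s$ with terms of degrees $2,\dots,q$. The $q$-jet of the graph is an element of $J^{N-d}$, defined up to orthogonal changes of $s$ and $w$. With locally smooth choices of frames, it is a submersive function of the $q$-jet of the embedding, because normal perturbations of order at least two change it arbitrarily.

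**Intrinsic risk.** Put $b=\lfloor N/d\rfloor$. If $b=1$ or $p<N(2d+1)$, Theorem 4.1(a) suffices after decreasing $c$. Otherwise set
$$a=\lfloor p/N\rfloor-d\ge\max\{d+1,\ p/(2N)\},\qquad q=a^b .$$
Call a graph jet *good* if the monomials in $(s,w)$ of degrees $2,\dots,p$ span $J$ after substituting $w(s)$ and truncating at order $q$. This property is invariant under the orthogonal coordinate changes above.

Suppose every point has a good jet. Then $\mathcal P$ realizes all $q$-jets on $M$, so $\dim I_{q+1}$ is constant. Each $w_j$, minus a combination of these monomials, lies in $I_{q+1}$, so $D_{p,q}=d$. Theorem 3.2(b) gives $nR_p\to d$ whenever $n\le k^q$.

The bad jets are cut out by minors, so they form an algebraic set $\mathcal B$. We show below that its complexification has codimension greater than $d$. Its real points then form a finite union of manifolds of codimension greater than $d$. By Thom's jet transversality theorem (Golubitsky & Guillemin, 1973), the jets of a dense set of embeddings avoid these manifolds. Avoidance is an open condition, because $\mathcal B$ is closed and $M$ is compact.

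*A family of good jets.* Work over $\mathbb C$. Label $d(b-1)$ of the normal coordinates as $w_{i,l}$, for $1\le i\le d$ and $1\le l<b$. Assign to $w_{i,l}$ the $(d+1)$-dimensional space
$$J_{i,l}=\operatorname{span}\{s_i^{a^l},\dots,s_i^{a^l+d}\}\subset J,$$
and assign $J_{1,1}$ to each remaining normal coordinate. We claim that a jet is good whenever each coordinate is a nonzero element of its assigned space.

For each $i$, the vanishing orders of $s_i,w_{i,1},\dots,w_{i,b-1}$ satisfy
$$1=o_0<o_1<\dots<o_{b-1},\qquad o_{l+1}/o_l\le a+d,\qquad q/o_{b-1}\le a .$$
Greedy division writes any integer in $[0,q]$ as a sum of these orders, using each at most $a+d$ times. Apply this to each exponent of $s^\alpha$, where $2\le|\alpha|\le q$. We obtain a monomial in $(s,w)$ of degree at most $db(a+d)\le p$, whose lowest term is a nonzero multiple of $s^\alpha$. If that monomial is a single $w_{i,l}$, expand $o_l$ using only the smaller orders; the degree then lies between $2$ and $p$. These monomials span $J$ by triangularity, which proves the claim.

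*Codimension.* The set $\mathcal B$ is invariant under separate nonzero scalings of the $w_j$. This group is connected, so each irreducible component is also invariant. Suppose a component has codimension at most $d$. It lies in no subspace $\{w_j=0\}$, since $\dim J>d$. It therefore defines a nonempty closed subvariety of $\mathbb P(J)^{N-d}$ of codimension at most $d$.

The projection of this subvariety to the first factor is closed and has codimension at most $d$. It therefore meets the $d$-dimensional projective space assigned to that factor. Restrict the first factor to that space. The resulting intersection is nonempty, and each of its components has codimension at most $d$ in the smaller product. Repeating this for every factor produces a bad jet in the good family, a contradiction.

**Ambient risk.** Now choose $q\le C'p^{N/d}$ such that
$$\dim J=\binom{d+q}{d}-d-1>m .$$
Suppose some $g\in I_{q+1}(x)$ has nonzero gradient at $x$. That gradient is normal, so $\partial_{w_j}g(0)\neq0$ for some $j$. Solving $g(s,w(s))=O(|s|^{q+1})$ order by order expresses the jet of $w_j$ rationally in $g$ and the other jets. The graph jets admitting such a $g$ therefore form a semialgebraic set of dimension at most
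$$m+(N-d-1)\dim J<\dim J^{N-d}.$$
The closure of this set is nowhere dense.

Having at least one point whose jet lies outside that closure is an open dense condition on embeddings, and it gives $D_{p,q}=N$. If $n\ge k^{q+1}$, Theorem 3.2(b) yields $\liminf nR_p\ge N$. The readout $Z_1$ attains $N$. Intersecting the two open dense sets proves the theorem. ∎
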